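\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Order-Optimal Real-Time Optimal Power Flow Using Local Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed energy resources can respond within seconds but often cannot communicate at that rate. Liang, Huang, and Zhao bounded the error with which learned local feedback tracks time-varying optimal power flow (OPF). Their bound contains an approximation term that faster sampling does not reduce. In this paper, we remove that term, using the same local measurements and the same linearized network model. The buses apply small probes, and the symmetry of the voltage sensitivities returns to each bus the signal that a central operator would have sent. Each bus also corrects the disturbance that its own load adds to the probes. If the problem data move by at most $\sigma$ per time slot, this model-free algorithm has asymptotic tracking error $O(\sigma)$ under a constraint qualification. A model-based variant attains $O(\sigma)$ for box constraints with no qualification. We show that no deterministic local controller achieves a better order, and that the earlier class of monotone policies has an error bounded away from zero even for constant data. A bound for nonlinear power flow with meter noise is also established.
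\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eal-time} optimal power flow (OPF) keeps distributed energy resources (DERs) near their cheapest voltage-feasible dispatch while loads and generation change. The best setpoint of one DER depends on conditions throughout the feeder, yet many feeders have no fast communication network. It is therefore important to know how closely the OPF solution can be followed when every bus reads only its own meter.

Many real-time methods rely on communication. References \cite{pursuit,tang} track time-varying OPF solutions through a central operator. References \cite{qu,magnusson} obtain optimal voltage control by exchanging messages between neighbors. Without messages, the known guarantees are weaker. Reference \cite{need} showed that a broad class of local rules can fail to find feasible voltages. Reference \cite{wang} showed that decentralized feedback optimization with diagonal sensitivities reaches a Nash equilibrium, and bounded its distance to the optimum. Reference \cite{yuan} learned stable local approximations of OPF solutions, and \cite{yuan2} improved them by using whatever communication links are available.

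Our starting point is the work of Liang, Huang, and Zhao \cite{source}, who added a learned function of local measurements to a projected gradient step. Their main theorem bounds the tracking error by a multiple of the optimizer drift $\gamma$ plus a multiple of an assumed approximation accuracy $\epsilon$. It requires the learned function to be monotone in the voltage and to have a small gain. The drift decreases with the sampling interval, but $\epsilon$ does not.

Our design draws on several existing ideas. Power talk \cite{talk} sends dispatch data through the voltage of a DC microgrid, and time-varying feedback is known to enlarge what decentralized control can achieve \cite{anderson}. Obtaining gradients from a reciprocal physical network underlies the adjoint network method \cite{director} and equilibrium propagation \cite{scellier}. Closest in this respect, Dong and Cui \cite{dong} used the self-adjointness of voltage dynamics to compute gradients with respect to Volt/Var gains from local data. They left economic objectives, optimal power setpoints, and hard voltage constraints for future work. Finally, transmitting only the residual error of earlier transmissions is the principle of Schalkwijk--Kailath coding \cite{sk}.

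\textit{Contributions:} We replace the learned function of \cite{source} by local feedback with memory. The feeder itself then carries the information needed for coordination, which places our controllers outside the class studied in \cite{need}. The underlying optimization iterations are classical. The new element is a way to execute them locally, with probes that respect the device limits and shrink in proportion to the data drift $\sigma$. To our knowledge, this gives the first $O(\sigma)$ tracking guarantee for voltage-constrained OPF without a communication network.
\begin{itemize}
\item We give an algorithm that needs no feeder model or training, and keeps seven scalars per bus between iterations. It converges exactly for constant data, and has error $O(\sigma)$ under a constraint qualification (Theorem \ref{thm:free}).
\item When the feeder model is known, we obtain error $O(\sigma)$ for box constraints with no constraint qualification (Theorem \ref{thm:model}).
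\item Under nonlinear power flow with model error $\nu$, the linear bound for the first algorithm becomes $O(\sigma+\nu)$ (Theorem \ref{thm:ac}).
\item On a two-bus feeder, every monotone policy of the type in \cite{source} has a constant worst-case error, and every deterministic local controller has worst-case error at least $\sigma/20$ (Theorem \ref{thm:lower}).
\end{itemize}

\textit{Outline:} Section \ref{sec:model} states the problem. Sections \ref{sec:free} and \ref{sec:nocq} present the two algorithms. Section \ref{sec:ac} treats the nonlinear model, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:end} concludes. Proofs are in the appendices.

\section{Model and Problem Formulation}\label{sec:model}
Let $\mathcal N=\{1,\dots,N\}$ index the buses of a radial feeder that host DERs. Bus $i$ has a controllable injection $x_i=(p_i,q_i)$ and an uncontrollable injection $d_i^t\in\R^2$ in slot $t$. Stack these as $x=(p,q)\in\R^{2N}$ and $d^t\in\R^{2N}$. The linearized branch flow model \cite{baran} gives the squared voltages
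\begin{equation}\label{lin}
v^t(x)=v^\circ+\A(x+d^t),\qquad \A=[R,X].
\end{equation}
Here $R_{ij}$ and $X_{ij}$ are twice the resistance and reactance shared by the paths from $i$ and $j$ to the root, so $R$ and $X$ are symmetric. The constant $v^\circ$ accounts for the slack voltage and for any other buses, whose loads are fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_{\mathcal S}$ for projection onto $\mathcal S$, and $a=\|\A\|$.

Let $x^{*,t}$ be the solution of
\begin{equation}\label{opf}
\min_{x\in\Y^t}\ f^t(x):=\sum_{i\in\mathcal N}f_i^t(x_i)
\quad\text{s.t.}\quad \underline v\le v^t(x)\le\overline v,
\end{equation}
where $\Y^t=\prod_i\Y_i^t$. Just before acting in slot $t$, bus $i$ measures $d_i^t$ and the $i$th entry of
\begin{equation}\label{meas}
\hat v^t=v^\circ+\A s^t,\qquad s^t:=x^{t-1}+d^t.
\end{equation}

\begin{definition}
A controller is \emph{local} if each bus $i$ chooses $x_i^t\in\Y_i^t$ as a function of $t$ and of the current and past values of $(\hat v_i,d_i,f_i,\Y_i)$. Its \emph{tracking error} is
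\[
E=\limsup_{t\to\infty}\|x^t-x^{*,t}\|.
\]
\end{definition}

Every slot counts in $E$, including those used for probing. The local controller of \cite{source} is
\begin{equation}\label{old}
x_i^t=\big[x_i^{t-1}-\alpha\big(\nabla f_i^t(x_i^{t-1})+u_{\varphi_i}(\hat v_i^t,d_i^t)\big)\big]_{\Y_i^t}.
\end{equation}
For policies $u_{\varphi_i}$ that are separable in their two arguments, nondecreasing in the voltage, of small gain, and within $\epsilon$ of the optimal feedback, \cite[Theorem 2]{source} states the bound
\begin{equation}\label{oldbound}
E\le\frac{\rho\gamma+(1+\rho)L_h\epsilon}{1-\rho},
\end{equation}
where $\gamma=\sup_t\|x^{*,t+1}-x^{*,t}\|$, and $\rho<1$ and $L_h$ are constants. We make no approximation hypothesis and work under the following assumptions.

\begin{assumption}\label{as:1}
Each $f_i^t$ is $m$-strongly convex and $\xi$-smooth on $\R^2$. Each $\Y_i^t$ is compact and convex, has diameter at most $D$, and contains a disc of radius $\varrho>0$ with center $o_i^t$. Problem \eqref{opf} is feasible for every $t$.
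\end{assumption}

\begin{assumption}\label{as:2}
For all $t$, $x\in\bigcup_{t'}\Y^{t'}$, and $z\in\R^{2N}$,
\begin{gather*}
\|d^{t+1}-d^t\|\le\sigma,\qquad
\|\nabla f^{t+1}(x)-\nabla f^t(x)\|\le\sigma,\\
\|[z]_{\Y^{t+1}}-[z]_{\Y^t}\|\le\sigma.
\end{gather*}
\end{assumption}

For boxes, the last condition says, up to a constant factor, that the limits move by at most $\sigma$. If the data are Lipschitz in continuous time and sampled at interval $\tau$, then $\sigma=O(\tau)$.

Compared with \cite{source}, we require a common slot counter, room to move at each DER, and a drift bound on the data rather than on the optimizer alone. Section \ref{sec:lower} shows that some requirement of each of the last two kinds is unavoidable. Bound \eqref{oldbound} may still be smaller when the data jump quickly and a static policy happens to be accurate.

Throughout, $C$, $\sigma_0$, and the constants in $O(\cdot)$ depend only on the feeder, the algorithm parameters, and the constants in the hypotheses other than $\sigma$.

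\section{A Model-Free Real-Time OPF Algorithm}\label{sec:free}
Define the response to a signal $u\in\R^{2N}$ by
\[
\chi_t(u)=\arg\min_{x\in\Y^t}\ f^t(x)+u^\top x.
\]
It splits into one two-variable problem per bus. For the quadratic costs tested in \cite{source}, it is a single projection. A vector $\mu^{*,t}\in\R^N$ is a \emph{multiplier} of \eqref{opf} if
\[
x^{*,t}=\chi_t(\A^\top\mu^{*,t}),
\]
with $\mu_i^{*,t}>0$ only where the upper voltage limit binds and $\mu_i^{*,t}<0$ only where the lower one does.

A bus can update its own $\mu_i$ from its voltage. The nonlocal quantity is $\A^\top\mu$, which by symmetry equals $(R\mu,X\mu)$. These are the voltage responses to injecting $\mu$ as active and as reactive power. However, injecting $\delta\mu$ afresh at each iteration displaces the setpoints by order $\delta$, while load changes corrupt the result by order $\sigma/\delta$. The sum is at least of order $\sqrt\sigma$. We avoid this loss by using the fact that bus $i$ knows its net injection $s_i^t$, including the load change.

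\subsection{Probing Rounds}
Fix a scale $\delta>0$, a leak $\lambda\in[0,1]$, and an integer $J\ge1$. The leak is zero until Section \ref{sec:ac}. Bus $i$ keeps registers $y_i^j\in\R^2$ and $u_i^j\in\R$ for $j=1,\dots,J$, all initially zero.

A \emph{round} starting in slot $t$ takes an anchor $\tilde x_i\in\Y_i^t$ and targets $g_i^j\in\R^2$. Every bus computes
\begin{subequations}\label{round}
\begin{align}
h_i^j&=\delta\big(g_i^j-(1-\lambda)y_i^j\big),\\
\kappa_i&=\min\big\{1,\ \max\nolimits_j\|h_i^j\|/\varrho\big\},
\end{align}
and applies the following $J+1$ setpoints:
\begin{align}
x_i^t&=(1-\kappa_i)\tilde x_i+\kappa_i o_i^t,\\
x_i^{t+j}&=[x_i^t+h_i^j]_{\Y_i^{t+j}},\quad j=1,\dots,J.
\end{align}
Before acting in slot $t+J+1$, it updates
\begin{align}
y_i^j&\leftarrow(1-\lambda)y_i^j+(s_i^{t+1+j}-s_i^{t+1})/\delta,\label{yup}\\
u_i^j&\leftarrow(1-\lambda)u_i^j+(\hat v_i^{t+1+j}-\hat v_i^{t+1})/\delta.\label{uup}
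\end{align}
\end{subequations}
All setpoints respect the device limits. The register $y^j$ records what was actually injected, and the next probe supplies only what is still missing.

\begin{lemma}\label{lem}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose all targets satisfy $\|g_i^j\|\le M$, and let $\delta\le\varrho/(4M)$ and $\sigma\le\varrho/(4J)$. For any round, let $g_-^j$ be the targets of the preceding round (zero for the first), and put
\[
H=\delta\max_j\|g^j-(1-\lambda)g_-^j\|+2J\sigma.
\]
Then, for $0\le j\le J$,
\begin{equation}\label{small}
\|x^{t+j}-\tilde x\|\le\frac{2\sqrt J D}{\varrho}H,\quad
\|s^{t+1+j}-s^{t+1}\|\le2H.
\end{equation}
After the round, $\|y^j-g^j\|\le2J\sigma/\delta$ for $1\le j\le J$. Under the linear model \eqref{meas}, we also have $u^j=\A y^j$ exactly.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lem}.
\end{IEEEproof}

Thus the errors caused by load changes do not accumulate. For $\lambda=0$, the probe size depends only on $\sigma$ and on the change in the targets.

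\subsection{Algorithm and Tracking Performance}
For a step size $\beta>0$ and a cap $M>0$, let
\[
S_i(z)=\big[[z-\beta\overline v_i]_+-[\beta\underline v_i-z]_+\big]_{[-M,M]}.
\]

\noindent\textbf{Algorithm 1.} Set $J=2$ and $\mu^0=0$. In frame $k=0,1,\dots$, each bus $i$ proceeds as follows.
\begin{enumerate}
\item In slot $4k$, apply the minimizer of $f_i^{4k}(p_i,q_i)+u_i^1p_i+u_i^2q_i$ over $\Y_i^{4k}$.
\item Set $\mu_i^{k+1}=S_i(\mu_i^k+\beta\hat v_i^{4k+1})$.
\item Start a round in slot $4k+1$, with anchor $[x_i^{4k}]_{\Y_i^{4k+1}}$ and targets $g_i^1=(\mu_i^{k+1},0)$, $g_i^2=(0,\mu_i^{k+1})$.
\end{enumerate}

All buses probe simultaneously, so a frame has four slots regardless of $N$. No bus needs the entries of $\A$ or the value of $\sigma$. For the linear bound we use a uniform version of the linear independence constraint qualification.

\begin{assumption}\label{as:3}
The sets $\Y_i^t$ are boxes, and there are $\eta,\omega>0$ with the following property. Let $F=[I,\A^\top]^\top$. Call a row of $F$ \emph{nearly active} at time $t$ if the corresponding entry of $(x^{*,t},v^t(x^{*,t}))$ is within $\eta$ of one of its limits. Then, for each $t$, $\|F^\top\zeta\|\ge\omega\|\zeta\|$ for every $\zeta$ supported on the nearly active rows.
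\end{assumption}

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose \eqref{opf} has a multiplier with $\|\mu^{*,t}\|_\infty\le M$ for every $t$. Run Algorithm 1 with $\lambda=0$, $\beta\le m/a^2$, and $\delta\le\varrho/(4M)$.

(i) For $\sigma\le\sigma_0$, we have $E\le C\sigma^{1/5}$. In particular, for constant data, $x^t$ converges to the OPF solution.

(ii) If Assumption \ref{as:3} also holds, then for $\sigma\le\sigma_0$,
\[
\limsup_{t\to\infty}\|x^t-x^{*,t}\|\le C\sigma.
\]
After finitely many frames, the bound on the transient contracts in each frame by the factor
\[
\theta=(1+\beta m\omega^2/\xi^2)^{-1/2}.
\]
In (ii), $C$ and $\sigma_0>0$ depend only on $m,\xi,a,\omega,\eta,D,\varrho,\beta,\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:free}.
\end{IEEEproof}

Part (i) shows that the error floor disappears for general convex sets; we do not claim that its exponent is optimal. Part (ii) also bounds the asymptotic voltage violation by $aC\sigma$.

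\section{Tracking Without Constraint Qualification}\label{sec:nocq}
Assumption \ref{as:3} may fail when several devices saturate, and the multipliers may then jump. We now show that the linear bound survives if the buses know $\A$, $v^\circ$, and the voltage limits.

Let the $\Y_i^t$ be boxes and let all line resistances be positive. Distinct subtrees of the root do not interact in \eqref{opf} and can be treated separately, so we may assume $R_{ij}>0$ for all $i,j$. Write the feasible set of \eqref{opf} as $\Pc(c^t)$, where
\[
\Pc(c)=\{x:Bx\le c\}.
\]
The matrix $B$ is fixed, and $c^t$ is a known affine function of $d^t$ and the box limits. Voltage limits at buses with fixed known loads and no DER can be included as further rows.

\medskip
\noindent\textbf{Algorithm 2.} Set $J=8N$, $\lambda=0$, and $t_k=(J+1)k$. Choose any $\tilde x^0\in\Y^0$. Frame $k$ proceeds as follows.
\begin{enumerate}
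\item Bus $j$ forms $z_j^k=\tilde x_j^k-\nabla f_j^{t_k}(\tilde x_j^k)/\xi$. It lists $z_j^k$, $d_j^{t_k}$, and its four box limits as $w_{j,1},\dots,w_{j,8}$.
\item The buses start a round in slot $t_k$ with anchor $\tilde x^k$. Register $(j,l)$ has target $(w_{j,l},0)$ at bus $j$ and zero at the other buses.
\item Bus $i$ estimates each $w_{j,l}$ by $u_i^{(j,l)}/R_{ij}$. This gives its own estimates $\hat z,\hat c$ of $z^k,c^{t_k}$.
\item Bus $i$ finds the least $\varsigma\ge0$ for which $\Pc(\hat c+\varsigma\mathbf 1)$ is nonempty, and projects $\hat z$ onto that set. It projects its own two coordinates of the result onto $\Y_i^{t_{k+1}}$ to obtain $\tilde x_i^{k+1}$.
\end{enumerate}

\begin{theorem}\label{thm:model}
Let Assumptions \ref{as:1} and \ref{as:2} hold with boxes $\Y_i^t$. Suppose that the box limits, the entries of $d^t$, and the entries of $x-\nabla f^t(x)/\xi$ for $x\in\Y^t$ are at most $M$ in absolute value. Then Algorithm 2 with $\delta\le\varrho/(4M)$ satisfies, for every $\sigma\ge0$,
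\[
\limsup_{t\to\infty}\|x^t-x^{*,t}\|\le C\sigma.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:model}.
\end{IEEEproof}

The theorem needs neither strict feasibility nor unique multipliers. The price is a frame of length $O(N)$, a network-wide projection computed at every bus, and a constant that depends on $N$ and on a Hoffman constant of $B$.

\section{Operation with Nonlinear Model}\label{sec:ac}
On a physical feeder the identity $u^j=\A y^j$ is inexact. A positive leak keeps the discrepancy from accumulating. Replace \eqref{meas} by
\begin{equation}\label{ac}
\hat v^t=v^\circ+\A s^t+n(s^t)+\varepsilon^t,
\end{equation}
where $n$ is the difference between the nonlinear and linearized power flow solutions, and $\varepsilon^t$ is meter noise. Assume that $n$ is continuously differentiable on an open convex set containing every $\Y^t+d^t$ and $\Y^{t-1}+d^t$, and that on this set
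\begin{equation}\label{nu}
\|n\|\le\nu,\qquad\|\partial n\|\le\nu,\qquad\|\varepsilon^t\|\le\nu^2.
\end{equation}

\begin{theorem}\label{thm:ac}
Assume the hypotheses of Theorem \ref{thm:free}(ii), with measurements \eqref{ac}--\eqref{nu}. There are $K,C,\sigma_0>0$, independent of $\nu$, such that for $\sigma,\nu\le\sigma_0$, Algorithm 1 with the leak changed to $\lambda=K\nu$ satisfies
\[
E\le C(\sigma+\nu).
\]
The bound remains valid if each $x^{*,t}$ is replaced by a Karush--Kuhn--Tucker (KKT) point of the nonlinear OPF problem whose voltage multipliers are at most $M$ in absolute value.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ac}.
\end{IEEEproof}

\section{Lower Bounds on a Two-Bus Feeder}\label{sec:lower}
In normalized units, consider the line $0$--$1$--$2$ with
\[
R=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
X=\begin{bmatrix}1&1\\1&3\end{bmatrix}.
\]
Take $v^\circ=v_0\mathbf 1$, voltage limits $v_0\pm2$, costs $f_i=\frac12\|x_i\|^2$, and $\Y_i=[-7,7]^2$. For $(\phi,\psi)\in[1,2]\times[-1,1]$, let
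\[
d_1=0,\qquad d_2=(2+3\psi-6\phi,\ -2-2\psi-\phi).
\]
The KKT conditions hold with $\mu^*=(0,-\phi)$ and
\[
x_1^*=\phi(1,1),\quad x_2^*=\phi(2,3),\quad
v(x^*)=(v_0+\psi,\ v_0-2).
\]
Assumption \ref{as:3} holds with $\eta=1/2$ and $\omega=\sqrt{15}$. Hence both Theorem \ref{thm:free}(ii) and Theorem \ref{thm:model} apply to this family.

\begin{theorem}\label{thm:lower}
On this feeder:

(i) For every $\alpha>0$ and every policy that is nondecreasing in the voltage, dynamics \eqref{old} has $E\ge1/2$ in at least one of the constant scenarios $(\phi,\psi)=(1,-1)$ and $(2,1)$.

(ii) Let $\sigma\in(0,1]$ and $\gamma_0>0$. For every deterministic local controller, there is a sequence $(\phi^t,\psi^t)$ satisfying Assumption \ref{as:2} such that $\gamma\le\gamma_0$ and $E\ge\sigma/20$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

By (i), the second term of \eqref{oldbound} cannot be removed by larger neural networks, better training, or higher gains. Algorithms 1 and 2 have $E=0$ in the same two scenarios. By (ii), their order $\sigma$ is optimal, and no bound that vanishes with $\gamma$ alone is possible.

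Some room to move is also necessary. If $\Y_2=\{0\}$, bus 1 cannot distinguish $d_2=(0,-1)$ from $d_2=(-1,0)$, although its optimal setpoints are $(1/2,1/2)$ and $(0,0)$, respectively.

\section{Conclusion}\label{sec:end}
For linearized OPF with box constraints, local feedback with memory attains a tracking error proportional to the data drift, and this order is optimal in the worst case. The approximation floor in \cite{source} comes from the policy class, since the same measurements suffice to remove it. Our results are analytical, and we have not tested the algorithms numerically. It remains open whether a model-free controller with constant memory can attain $O(\sigma)$ without Assumption \ref{as:3}, and whether it can remove the term $\nu$ under nonlinear power flow.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}
We use induction over rounds. Before a round, $\|y^j-g_-^j\|\le2J\sigma/\delta$, which is trivially true for the first. Write
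\[
h^j=\delta\big(g^j-(1-\lambda)g_-^j\big)-\delta(1-\lambda)(y^j-g_-^j).
\]
Hence $\|h^j\|\le H$ and $\|h_i^j\|\le2\delta M+2J\sigma\le\varrho$, so that $\kappa_i\varrho=\max_j\|h_i^j\|$.

By convexity, $\Y_i^t$ contains the disc of radius $\kappa_i\varrho$ around $x_i^t$. Therefore $x^t+h^j\in\Y^t$, and Assumption \ref{as:2} gives $\|x^{t+j}-x^t-h^j\|\le j\sigma$. Adding the load change,
\[
\|s^{t+1+j}-s^{t+1}-h^j\|\le2J\sigma.
\]
With \eqref{yup}, this proves the bound on $y^j$ and closes the induction. It also proves the second inequality in \eqref{small}.

Next, $\sum_i\kappa_i^2\le JH^2/\varrho^2$, so $\|x^t-\tilde x\|\le\sqrt JDH/\varrho$. Moreover, $\|x^{t+j}-x^t\|\le H+J\sigma\le2H$. Since $D\ge2\varrho$, the first inequality in \eqref{small} follows.

None of these steps uses the voltage model. Under \eqref{meas}, updates \eqref{yup} and \eqref{uup} preserve the identity $u^j=\A y^j$, which holds initially.

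\section{Proof of Theorem \ref{thm:free}}\label{app:free}
Take $\sigma\le\min\{1,\varrho/8\}$, so that Lemma \ref{lem} applies.

\subsection{The ideal iteration}
By strong convexity, $\chi_t$ is $1/m$-Lipschitz. The point $\chi_t(u)$ is the fixed point of the $(1-m/\xi)$-contraction
\[
x\mapsto[x-(\nabla f^t(x)+u)/\xi]_{\Y^t}.
\]
Replacing $t$ by $t+1$ changes the value of this map at $\chi_t(u)$ by at most $\sigma+\sigma/\xi$. Thus
\begin{equation}\label{chi}
\|\chi_{t+1}(u)-\chi_t(u)\|\le\ell\sigma,\qquad\ell:=(1+\xi)/m.
\end{equation}

Let $\Omega(\mu)=\sum_i\max\{\mu_i\overline v_i,\mu_i\underline v_i\}$ if $\|\mu\|_\infty\le M$, and $\Omega(\mu)=+\infty$ otherwise. Then $S=(S_i)_i$ is the proximal map of $\beta\Omega$. Define
\begin{align*}
G_t(\mu)&=\Omega(\mu)-\min_{x\in\Y^t}\{f^t(x)+\mu^\top v^t(x)\},\\
T_t\mu&=S\big(\mu+\beta v^t(\chi_t(\A^\top\mu))\big).
\end{align*}
The second term of $G_t$, with its sign, is convex. Its gradient $-v^t(\chi_t(\A^\top\mu))$ is $a^2/m$-Lipschitz. So $T_t$ is a proximal gradient step on $G_t$, with step size at most the inverse Lipschitz constant. Such a step is nonexpansive, and by \cite[Theorem 10.16]{beck} it satisfies, for all $\mu,\mu'$,
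\begin{equation}\label{prox}
2\beta\big(G_t(T_t\mu)-G_t(\mu')\big)\le\|\mu-\mu'\|^2-\|T_t\mu-\mu'\|^2.
\end{equation}
By \eqref{chi},
\begin{equation}\label{Tdrift}
\|T_{t+1}\mu-T_t\mu\|\le\ell'\sigma,\qquad\ell':=\beta a(1+\ell).
\end{equation}

Feasibility gives $\Omega(\mu)\ge\mu^\top v^t(x^{*,t})$, with equality at $\mu^{*,t}$. Hence $G_t(\mu^{*,t})=-f^t(x^{*,t})$. Comparing $x^{*,t}$ with the minimizer of the strongly convex inner problem gives
\begin{equation}\label{gap}
G_t(\mu)-G_t(\mu^{*,t})\ge\tfrac m2\|\chi_t(\A^\top\mu)-x^{*,t}\|^2.
\end{equation}
In particular, $\mu^{*,t}$ minimizes $G_t$ and is fixed by $T_t$.

\subsection{The implemented iteration}
With the registers evaluated at the start of frame $k$, put
\begin{align*}
W_k&=\|(u^1,u^2)-\A^\top\mu^k\|,\\
e_k&=\|\mu^{k+1}-T_{4k}\mu^k\|,\\
H_k&=\delta\|\mu^{k+1}-(1-\lambda)\mu^k\|+4\sigma.
\end{align*}
The targets of the preceding round satisfy $(\A g^1,\A g^2)=(R\mu^k,X\mu^k)=\A^\top\mu^k$. Also, $x^{4k}=\chi_{4k}(u^1,u^2)$ and $\|\hat v^{4k+1}-v^{4k}(x^{4k})\|\le a\sigma$. Lemma \ref{lem} therefore gives
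\begin{equation}\label{We}
W_k\le6a\sigma/\delta,\qquad e_k\le\beta a(W_k/m+\sigma),
\end{equation}
and, for $4k\le t\le4k+3$,
\begin{equation}\label{slots}
\|x^t-\chi_{4k}(\A^\top\mu^k)\|\le W_k/m+\sigma+3DH_k/\varrho.
\end{equation}

\subsection{Part (i)}
Fix $4k\le t\le4k+3$ and an integer $1\le L\le k$. Let $\tilde\mu=T_t^L\mu^{k-L}$. Nonexpansiveness, \eqref{Tdrift}, and \eqref{We} give $\|\mu^k-\tilde\mu\|=O(L^2\sigma)$ and $\|\mu^{k+1}-T_t\tilde\mu\|=O(L^2\sigma)$.

By \eqref{prox} with $\mu'=\mu$, the value of $G_t$ does not increase under $T_t$. Summing \eqref{prox} with $\mu'=\mu^{*,t}$ over the $L$ steps then yields
\[
2\beta\big(G_t(\tilde\mu)-G_t(\mu^{*,t})\big)\le4M^2N/L.
\]
By \eqref{gap}, $\|\chi_t(\A^\top\tilde\mu)-x^{*,t}\|=O(L^{-1/2})$. By \eqref{prox} with $\mu=\mu'=\tilde\mu$, also $\|T_t\tilde\mu-\tilde\mu\|=O(L^{-1/2})$. Hence $H_k=O(L^{-1/2}+L^2\sigma)$, and \eqref{chi} and \eqref{slots} give
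\[
E=O(L^{-1/2}+L^2\sigma).
\]
Take $L=\lceil\sigma^{-2/5}\rceil$ if $\sigma>0$, and let $L\to\infty$ if $\sigma=0$.

\subsection{Part (ii)}
Fix $t$ and omit it from the notation. Put $r_\circ=\eta\min\{m/a,\beta/2\}$, and suppose $\|\mu-\mu^*\|\le r_\circ$. Let $\mu^+=T\mu$ and $x^+=\chi(\A^\top\mu^+)$. Let $\pi^+=-\nabla f(x^+)-\A^\top\mu^+$, which is normal to $\Y$ at $x^+$, and define $\pi^*$ likewise.

We claim that $\zeta=(\pi^+-\pi^*,\mu^+-\mu^*)$ is supported on the nearly active rows. Since $\|x^+-x^*\|\le ar_\circ/m\le\eta$, any other box coordinate is strictly inside its limits at both points, so its entries of $\pi^+$ and $\pi^*$ vanish. For any other voltage row $i$, we have $\mu_i^*=0$ and
\[
\Big|\frac{\mu_i}{\beta}+v_i(\chi(\A^\top\mu))-v_i(x^*)\Big|
\le\frac{r_\circ}{\beta}+\frac{a^2r_\circ}{m}\le\eta.
\]
The argument of $S_i$ thus lies in $[\beta\underline v_i,\beta\overline v_i]$, and $\mu_i^+=0$. This proves the claim.

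Assumption \ref{as:3} now gives
\[
\omega\|\mu^+-\mu^*\|\le\|F^\top\zeta\|
=\|\nabla f(x^+)-\nabla f(x^*)\|,
\]
which is at most $\xi\|x^+-x^*\|$. By \eqref{prox} and \eqref{gap},
\[
\beta m\|x^+-x^*\|^2\le\|\mu-\mu^*\|^2-\|\mu^+-\mu^*\|^2.
\]
Together these imply $\|T\mu-\mu^*\|\le\theta\|\mu-\mu^*\|$.

If $r=\|\mu-\mu^*\|>r_\circ$, apply this estimate to the point of the segment $[\mu^*,\mu]$ at distance $r_\circ$ from $\mu^*$, and use nonexpansiveness. In both cases,
\begin{equation}\label{contract}
\|T\mu-\mu^*\|\le r-(1-\theta)\min\{r,r_\circ\}.
\end{equation}
The triangle inequality then gives
\begin{equation}\label{eb}
(1-\theta)\min\{r,r_\circ\}\le\|\mu-T\mu\|.
\end{equation}

Apply \eqref{eb} at time $t+1$ to $\mu=\mu^{*,t}$. If $\ell'\sigma<(1-\theta)r_\circ$, then \eqref{Tdrift} yields
\[
\|\mu^{*,t+1}-\mu^{*,t}\|\le\gamma_\mu:=\frac{\ell'\sigma}{1-\theta}.
\]
Consequently $\gamma\le\ell\sigma+a\gamma_\mu/m$. By \eqref{contract}, $r_k=\|\mu^k-\mu^{*,4k}\|$ satisfies
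\[
r_{k+1}\le r_k-(1-\theta)\min\{r_k,r_\circ\}+e_k+4\gamma_\mu.
\]
Suppose that
\begin{equation}\label{cond}
\bar e:=\limsup_k e_k+4\gamma_\mu<(1-\theta)r_\circ.
\end{equation}
For large $k$, the sequence $r_k$ then falls by a fixed amount per frame until it enters $[0,r_\circ]$. It stays there and obeys $r_{k+1}\le\theta r_k+e_k+4\gamma_\mu$. Hence
\begin{equation}\label{rbar}
\limsup_k r_k\le\bar e/(1-\theta).
\end{equation}
Finally, the definition of $H_k$ and \eqref{slots} give, for $t$ in frame $k$,
\begin{align}
H_k&\le\delta\big(r_k+r_{k+1}+4\gamma_\mu+\lambda M\sqrt N\big)+4\sigma,\label{Hk}\\
\|x^t-x^{*,t}\|&\le\frac{W_k+ar_k}{m}+3\gamma+\sigma+\frac{3DH_k}{\varrho}.\label{final}
\end{align}
By \eqref{We}, $\bar e=O(\sigma)$, so \eqref{cond} holds for small $\sigma$. With $\lambda=0$, inequalities \eqref{rbar}--\eqref{final} prove (ii), and they involve only the listed constants.

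\section{Proof of Theorem \ref{thm:model}}\label{app:model}
We first show that there is $\kappa$, depending only on $B$, such that
\begin{equation}\label{lip}
\|[z]_{\Pc(c)}-[z]_{\Pc(c')}\|\le\kappa\|c-c'\|
\end{equation}
whenever both sets are nonempty. This property is known (see \cite{yen}); we include a proof to make the uniformity explicit. Hoffman's bound \cite{hoffman} states that, for each matrix $B'$, the distance from any $w$ to $\{w':B'w'\le0\}$ is at most a constant times $\|[B'w]_+\|$.

Let $x,x'$ be the two projections, with multipliers $\zeta,\zeta'\ge0$. Then $\Delta:=x-x'=-B^\top(\zeta-\zeta')$. If $\zeta_l>\zeta_l'$, row $l$ is active at $x$, so $B_l\Delta\ge c_l-c_l'$. Similarly, $\zeta_l<\zeta_l'$ implies $B_l\Delta\le c_l-c_l'$. Thus $\Delta$ violates the inequalities defining the cone
\[
\mathcal K=\{w:\operatorname{sgn}(\zeta_l-\zeta_l')B_lw\ge0\ \text{for all }l\}
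\]
by at most $\|c-c'\|$ in norm. There are finitely many sign patterns, so Hoffman's bound gives $w\in\mathcal K$ with $\|\Delta-w\|\le\kappa\|c-c'\|$ for a uniform $\kappa$. Since $\Delta^\top w=-(\zeta-\zeta')^\top Bw\le0$, we have $\|\Delta\|\le\|\Delta-w\|$. This proves \eqref{lip}.

If $\sigma>\varrho/(4J)$, the theorem follows from $\|x^t-x^{*,t}\|\le D\sqrt N$. Assume otherwise. The map
\[
\Phi_t(x)=[x-\nabla f^t(x)/\xi]_{\Pc(c^t)}
\]
is a $(1-m/\xi)$-contraction with fixed point $x^{*,t}$. Taking $z$ with large positive or negative entries in Assumption \ref{as:2} bounds the drift of the box limits, so $\|c^{t+1}-c^t\|=O(\sigma)$. By \eqref{lip},
\[
\|x^{*,t+1}-x^{*,t}\|\le\frac\xi m\|\Phi_{t+1}(x^{*,t})-\Phi_t(x^{*,t})\|=O(\sigma).
\]

Lemma \ref{lem} gives $|u_i^{(j,l)}-R_{ij}w_{j,l}|\le2Ja\sigma/\delta$. Hence the estimates $\hat z,\hat c$ at every bus have error $O(\sigma)$. Feasibility of \eqref{opf} implies $\varsigma\le\|\hat c-c^{t_k}\|_\infty$. By \eqref{lip} and nonexpansiveness, the first projection in step 4 is within $O(\sigma)$ of $\Phi_{t_k}(\tilde x^k)$. The latter point lies in $\Y^{t_k}$, so projecting it onto $\Y^{t_{k+1}}$ moves it by at most $(J+1)\sigma$. Therefore
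\[
\|\tilde x^{k+1}-x^{*,t_{k+1}}\|\le\Big(1-\frac m\xi\Big)\|\tilde x^k-x^{*,t_k}\|+O(\sigma).
\]
It follows that $\|\tilde x^k-x^{*,t_k}\|$ and $\|\tilde x^k-\tilde x^{k-1}\|$ both have limit superior $O(\sigma)$.

The targets in consecutive rounds differ by $O(\|\tilde x^k-\tilde x^{k-1}\|+\sigma)$. By \eqref{small}, every setpoint in frame $k$ is within a distance of this order from $\tilde x^k$. The optimizer moves by $O(\sigma)$ during a frame, and the theorem follows.

\section{Proof of Theorem \ref{thm:ac}}\label{app:ac}
The case $\nu=0$ is Theorem \ref{thm:free}(ii). Let $K\ge1$ and $0<K\nu\le1$. In the proof of that result, only \eqref{We} depends on the measurement model, and we now replace it.

Let $\bar H=\limsup_kH_k$. The cap on $\mu$ gives $\bar H\le2\delta M\sqrt N+4\sigma\le\varrho\sqrt N$. In frame $k$, the discrepancy $u^j-\A y^j$ is multiplied by $1-\lambda$. By \eqref{small} and \eqref{nu}, it then receives an increment of norm at most $(2\nu H_k+2\nu^2)/\delta$. Summing the geometric series gives
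\[
\limsup_kW_k\le\frac{6a\sigma}{\delta}+\frac{3(\bar H+\nu)}{K\delta}.
\]
Also, $e_k\le\beta a(W_k/m+\sigma)+2\beta\nu$. Hence
\[
\bar e\le C_1(\sigma+\nu+\bar H/K),
\]
with $C_1$ independent of $K$. Since $\bar H\le\varrho\sqrt N$, condition \eqref{cond} holds for all sufficiently large $K$ and small $\sigma,\nu$. Then \eqref{rbar} and \eqref{Hk} give
\[
\bar H\le C_2(\sigma+K\nu+\bar H/K),
\]
with $C_2$ independent of $K$. Fix such a $K\ge2C_2$, and take $\sigma_0\le1/K$ sufficiently small. We obtain $\bar H\le2C_2(\sigma+K\nu)$, and \eqref{final} yields $E=O(\sigma+\nu)$.

Now let $(x,\mu)$ be a KKT pair of the nonlinear problem at time $t$, with $\|\mu\|_\infty\le M$. With $n$ and $\partial n$ evaluated at $x+d^t$,
\[
x=\chi_t\big((\A+\partial n)^\top\mu\big),\qquad
\mu=S\big(\mu+\beta(v^t(x)+n)\big).
\]
Thus $\|x-\chi_t(\A^\top\mu)\|=O(\nu)$ and $\|\mu-T_t\mu\|=O(\nu)$. For small $\nu$, \eqref{eb} gives $\|\mu-\mu^{*,t}\|=O(\nu)$. Hence $\|x-x^{*,t}\|=O(\nu)$, which proves the last assertion.

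\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
On this feeder, $\mathbf 1^\top x^{*,t}=7\phi^t$, $\|\mathbf 1\|=2$, and
\begin{equation}\label{v1}
\hat v_1^t=v_0+\mathbf 1^\top x^{t-1}+\psi^t-7\phi^t.
\end{equation}

\subsection{Part (i)}
Suppose $E<1/2$ in both scenarios. Then, for some $b>0$, the error is eventually at most $1/2-b$ in both. The iterates are then interior, so the projection in \eqref{old} is inactive:
\[
p_1^t-p_1^{t-1}=-\alpha\big(p_1^{t-1}+U(\hat v_1^t)\big),
\]
where $U$ is the active-power component of $u_{\varphi_1}(\cdot,0)$.

In scenario $(1,-1)$, eventually $p_1^{t-1}\le3/2-b$, and \eqref{v1} gives $\hat v_1^t<v_0$. By monotonicity, each increment is at least $-\alpha(3/2-b+U(v_0))$. Since $p_1^t$ is bounded, $3/2+U(v_0)\ge b$.

In scenario $(2,1)$, eventually $p_1^{t-1}\ge3/2+b$ and $\hat v_1^t>v_0$. The same argument gives $3/2+U(v_0)\le-b$, a contradiction.

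\subsection{Part (ii)}
Call a sequence in $[1,2]\times[-1,1]$ \emph{admissible} if its load increments are at most $\sigma$ and its optimizer increments are at most $\gamma_0$. These increments are bounded by $4|\Delta\psi|+7|\Delta\phi|$ and $4|\Delta\phi|$, respectively. Call a slot \emph{bad} if its tracking error is at least $\sigma/20$.

We claim that any finite admissible sequence ending at $(3/2,0)$ in slot $t_0$ has a finite admissible extension with a bad slot $t\ge t_0$. Suppose not. Choose an integer $L\ge\max\{160/\sigma,2/\gamma_0\}$. For $t_0<t\le t_0+L$, define two extensions recursively by
\[
\phi^t=\frac32\pm\frac{t-t_0}{2L},\qquad
\psi^t=7\phi^t-\mathbf 1^\top x^{t-1}.
\]
If an extension is admissible up to slot $t-1$, then that slot is not bad, so
\[
|\psi^t|\le\frac{7}{2L}+\frac{\sigma}{10}<1.
\]
By induction, the same bound holds for $\psi^{t-1}$. The next load increment is thus at most $63/(2L)+4\sigma/5\le\sigma$, and the next optimizer increment is at most $2/L\le\gamma_0$. Hence both extensions are admissible.

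By \eqref{v1}, both give $\hat v_1^t=v_0$ for $t>t_0$. Bus 1 therefore has identical observations and chooses the same $x_1^{t_0+L}$. Its optimal setpoints in that slot are $(1,1)$ and $(2,2)$, so the slot is bad in one extension. This contradiction proves the claim.

After a bad slot, return to $(3/2,0)$ by small admissible steps, wait one slot, and apply the claim again. The resulting infinite sequence has infinitely many bad slots, so $E\ge\sigma/20$.

\end{document}
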